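# Efficient Linear Separability of Varieties of Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which varieties of regular languages can be learned efficiently by linear separation, measuring a target by its number of states $n$. For varieties of group languages we give a complete answer. Over fixed alphabets, polynomial dimension, inverse-polynomial margin and polynomial statistical-query complexity are equivalent. They hold exactly when two distinct strings belong to the same languages of the variety. In that case a kernel that counts short subsequences of the run of one fixed automaton attains the dimension and margin bounds.

For arbitrary varieties we prove one direction. A variety that distinguishes all strings admits no bound $n^{\mathrm{poly}(|\mathcal A|)}$ on any of the three measures, where $\mathcal A$ is the alphabet. If it is also finitely based, it admits no polynomial bound over some fixed alphabet. The lower bounds hold for every embedding. Their proofs use the classification of finite simple groups.

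**Keywords:** regular language, variety, kernel, margin, statistical query, nilpotent group

## 1 Introduction

One way to learn a family of regular languages from labeled strings is to embed the strings in an inner product space where every member of the family becomes a halfspace. Kontorovich [20] proposed this strategy and carried it out for the piecewise testable languages. He asked which other families it applies to, and how the number of examples depends on the complexity of the target.

Later work developed the method [21] and showed that one embedding separates all regular languages [22]. The remaining issue is quantitative: for which families can the dimension, or the inverse margin, be polynomial in the number of states?

Some cases are understood. General automata are cryptographically hard to learn [18], and parities defeat both embeddings [6, 12] and statistical queries [7, 17]. This rules out every family containing all finite languages, including the piecewise testable ones. Permutation automata over growing alphabets are hard for statistical queries even on uniformly random strings [14]. There are efficient learners for commutative families [2, 15]. Algebraic criteria are known when a single monoid or language is fixed in advance, for learning [13], query complexity [1] and transformers [31]. In our setting the monoid is unknown and grows with the target.

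We study *varieties*: families closed under boolean operations, quotients and inverse morphisms. The obstacle we find is the ability to tell every two strings apart. This ability makes no reference to the sizes of automata, and a variety of group languages can have it without containing any nonempty finite language. We show that it nevertheless rules out polynomial bounds for every variety of group languages, and that for these varieties it is the only obstacle. It also rules out polynomial bounds for every finitely based variety. Outside groups there are further obstacles, and we do not obtain a full classification.

The result for groups is analogous to the characterization of polynomial subgroup growth by Lubotzky, Mann and Segal [23]. Our group-theoretic argument follows the pattern of Shalev [28] and of Burns, Macedońska and Medvedev [8, 9]. They start from a law or a combinatorial condition on products; here a law has to be extracted from a bound on learning.

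Sect. 2 states the results, and Sect. 3 gives the lower bound used throughout. Sect. 4 treats group languages and Sect. 5 arbitrary varieties. Sections 6 and 7 contain a summary and open problems.

Regarding notation, $\mathbb F_p$ is the field of prime order $p$. For a group $G$, the lower central series is $G=\gamma_1(G)\ge\gamma_2(G)\ge\cdots$ and the Frattini subgroup is $\Phi(G)$. A *section* is a quotient of a subgroup, and *class* means nilpotency class.

## 2 Varieties and Their Costs

### 2.1 Preliminaries

A *variety* $\mathbf V$ is a class of finite monoids closed under submonoids, quotients and finite direct products. A *$\mathbf V$-language* is one recognized by a morphism into a member of $\mathbf V$. By Eilenberg's theorem [11], these are exactly the families described above. Let $\mathbf V_n(\mathcal A)$ be the set of $\mathbf V$-languages over $\mathcal A$ accepted by deterministic automata with at most $n$ states.

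We say that $\mathbf V$ *confuses* distinct strings $u,v$ if no $\mathbf V$-language contains exactly one of them. Equivalently, every monoid in $\mathbf V$ satisfies the identity $u=v$. By encoding letters and adding a common prefix, we may take $u,v$ to be nonempty strings over $\{\mathsf a,\mathsf b\}$. If there is no such pair, $\mathbf V$ *distinguishes all strings*.

A variety has *finite rank* if, for some $r$, it contains every finite monoid whose $r$-generated submonoids it contains. This holds whenever it is *finitely based*, that is, defined by finitely many profinite identities [3].

The variety $\mathbf{DS}$ consists of the finite monoids in which every regular element (an element $u$ with $uvu=u$ for some $v$) lies in a subgroup. Equivalently, their regular $\mathcal J$-classes are subsemigroups [3]. It contains all groups and the syntactic monoids of all piecewise testable languages.

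We attach three *costs* to a family $\mathcal F$ of languages on a set $D$ of strings.

1. The *dimension* is the least $d$ for which some $\boldsymbol\varphi:D\to\mathbb R^d$ represents every $L\in\mathcal F$ as $L\cap D=\{s:\langle\mathbf w_L,\boldsymbol\varphi(s)\rangle>0\}$.
2. The *inverse margin* is the infimum of $1/\delta$ over representations by vectors of norm at most one in a Hilbert space, with inner products at least $\delta$ on $L\cap D$ and at most $-\delta$ on $D\setminus L$.
3. The *query cost* is the least $q$ for which a deterministic learner reaches error at most $1/10$ with $q$ statistical queries of tolerance $1/q$, for every target in $\mathcal F$ and every distribution on $D$. A query asks for the expectation of a $[-1,1]$-valued function of a labeled example.

A *regular locally finite cover* (RLFC) [20] is an indexed family of regular sets such that each string belongs to at least one and to finitely many of them. Their indicators form an embedding $\boldsymbol\varphi$, with kernel $K(s,t)=\langle\boldsymbol\varphi(s),\boldsymbol\varphi(t)\rangle$.

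### 2.2 Main results

**Theorem 2.1.** *For a variety $\mathbf H$ of finite groups, the following are equivalent.*

*(i) At least one of the three costs of $\mathbf H_n(\{\mathsf a,\mathsf b\})$, on strings of length at most $n$, is bounded by a polynomial in $n$.*

*(ii) For every fixed alphabet $\mathcal A$, all three costs of $\mathbf H_n(\mathcal A)$ on $\mathcal A^*$ are bounded by a polynomial in $n$.*

*(iii) $\mathbf H$ confuses two strings.*

*(iv) There are $c,e$ such that every group in $\mathbf H$ has a normal nilpotent subgroup of class at most $c$ whose quotient has exponent dividing $e$.*

*When these conditions hold, each $\mathcal A^*$ has an RLFC with a polynomial-time kernel and $K(s,s)=|s|+1$. Under this one cover, every $L\in\mathbf H_n(\mathcal A)$ has a separator $\mathbf w$ with $n^{O(1)}$ nonzero coordinates, all $\pm1$, and $\langle\mathbf w,\boldsymbol\varphi(s)\rangle=\pm1$ for every $s$.*

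**Theorem 2.2.** *Let $\mathbf V$ be any variety that distinguishes all strings. Consider any one of the three costs of $\mathbf V_n(\mathcal A)$ on strings of length at most $n$.*

*(a) There is no polynomial $P$ such that this cost is at most $n^{P(|\mathcal A|)}$ for all $\mathcal A$ and all $n\ge2$.*

*(b) If $\mathbf V$ has finite rank or is contained in $\mathbf{DS}$, then over some fixed alphabet this cost is not bounded by any polynomial in $n$.*

## 3 General Lower Bound Strategy

Say that $\mathcal F$ *computes inner products on $\mathbb F_p^\rho$* if there are strings $s_z\in D$, for $z\in\mathbb F_p^\rho$, and a set $\Theta\subset\mathbb F_p$ of size $\lfloor p/2\rfloor$ with the following property. For every $f\in\mathbb F_p^\rho$, some $L_f\in\mathcal F$ satisfies

$$s_z\in L_f\iff f\cdot z\in\Theta .$$

All our lower bounds come from finding such a configuration. The next lemma collects standard arguments [7, 12].

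**Lemma 3.1.** *If $\mathcal F$ computes inner products on $\mathbb F_p^\rho$, then each of its costs $\kappa$ satisfies $p^{\rho-1}\le(2\kappa+3)^3$.*

*Proof.* Use the $N=p^{\rho-1}$ vectors $f$ with first coordinate $1$. Put $\theta=|\Theta|/p\in[1/3,1/2]$ and $h_f(z)=1_{L_f}(s_z)-\theta$. For uniform $z$, the values $f\cdot z$ are uniform and pairwise independent. Hence the $h_f$ are orthogonal, with

$$\mathbb E h_f^2=\theta(1-\theta)\in[2/9,1/4],\qquad 1/3\le|h_f|\le2/3 .$$

The matrix $\Delta=(h_f(z))$ therefore has spectral norm $\|\Delta\|\le p^{\rho/2}/2$.

*Dimension.* One extra coordinate makes all inner products on the $s_z$ nonzero. By [12], a matrix with the same signs as a real $a\times b$ matrix $\Delta$ without zero entries has rank at least $\sqrt{ab}\,\min|\Delta_{ij}|/\|\Delta\|$. Thus $\kappa+1\ge\frac23\sqrt N$.

*Margin.* A representation with margin $\delta$ gives

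$$\tfrac13\delta Np^\rho\le\sum_{f,z}h_f(z)\langle\mathbf w_f,\boldsymbol\varphi(s_z)\rangle\le\|\Delta\|\sqrt{Np^\rho},$$

so $\kappa\ge\frac23\sqrt N$.

*Queries.* Use the distribution of $s_z$. Write a query as $\psi_0(s)+b\,\psi_1(s)$, where $b\in\{0,1\}$ is the label and $|\psi_1|\le2$. Answer it with $\mathbb E[\psi_0+\theta\psi_1]$. For target $L_f$ this answer is off by $\mathbb E[\psi_1h_f]$. Bessel's inequality gives $\sum_f\mathbb E[\psi_1h_f]^2\le1$, so the answer violates the tolerance for at most $\kappa^2$ targets.

If the final hypothesis $g$ has error at most $1/10$ for $L_f$, then $\mathbb E[gh_f]\ge2/9-1/15>1/7$. Since $\sum_f\mathbb E[gh_f]^2\le1/4$, this happens for at most $12$ targets. Hence $N\le\kappa^3+12$. □

## 4 Group Languages

### 4.1 Definitions and quoted results

Fix a variety $\mathbf H$ of finite groups. Let $W$ be a finite vector space over $\mathbb F_p$ and $T$ an invertible linear map on $W$. Call $(W,T)$ *admissible* if $W\rtimes\langle T\rangle\in\mathbf H$. By the closure properties of $\mathbf H$, admissibility is preserved by restriction to an invariant subspace, by taking powers of $T$, and by direct sums.

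Suppose $X/Y$ is an elementary abelian section of $G\in\mathbf H$, and $g\in G$ normalizes $X$ and $Y$. Then $W=X/Y$, with the map $T$ induced by $g$, is admissible. Indeed, put $E=X\langle g\rangle/Y$. The subgroup of $E\times E$ generated by $W\times1$ and $(gY,gY)$ is a semidirect product that maps onto $W\rtimes\langle T\rangle$.

Besides textbook finite group theory [4], we use the following theorems.

- **(G1)** Any infinite set of nonisomorphic nonabelian finite simple groups has $\mathrm{PSL}_2(q)$ or $\mathrm{Sz}(q)$ among its sections for arbitrarily large $q$. This follows from the classification; see [16].
- **(G2)** A finitely generated Lie ring in which $(\operatorname{ad}u)^r=0$ for all $u$ is nilpotent. Also, a free group of finite rank has a largest finite quotient of exponent dividing any given $e$ (Zelmanov [32]).
- **(G3)** A finitely generated pro-$p$ group that, for some $j$, has no continuous section $C_p\wr C_{p^j}$ is $p$-adic analytic (Shalev [27]).
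- **(G4)** A finite $p$-group of class less than $p$ carries a Lie ring structure with the same class and the same endomorphisms. Subrings are the subgroups, ideals are the normal subgroups, and conjugation by $x$ is $\exp(\operatorname{ad}x)$. The correspondence respects quotients (Lazard; see [19]).
- **(G5)** The finite groups satisfying a given identity $u=v$, where $u,v$ are distinct words without inverses, satisfy condition (iv) with $c,e$ depending only on the identity [8].
- **(G6)** Let $R$ be free on $y_1,\dots,y_k$, and expand its elements as noncommutative integer power series by $y_i\mapsto1+Y_i$. Taking terms of degree $j$ identifies $\gamma_j(R)/\gamma_{j+1}(R)$ with a direct summand of the group of homogeneous polynomials of degree $j$ (Magnus and Witt; see [24, Ch. 5]).

In Thm. 2.1, the implication (ii)⇒(i) is trivial and (iii)⇒(iv) is (G5). We prove (i)⇒(iii) in Sect. 4.2 and (iv)⇒(ii) in Sect. 4.3.

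### 4.2 Efficiently Separable Varieties Confuse Two Strings

The first step turns linear maps into small automata.

**Lemma 4.1.** *Let $(W,T)$ be admissible over $\mathbb F_p$. Suppose $T$ has order $m$ and its minimal polynomial has degree $\rho\ge1$. Then $\mathbf H_{pm}(\{\mathsf a,\mathsf b\})$ computes inner products on $\mathbb F_p^\rho$, using strings of length at most $pm$.*

*Proof.* Choose $w\in W$ with $w,Tw,\dots,T^{\rho-1}w$ linearly independent. Given a linear functional $\lambda$ on $W$, define permutations of $\mathbb Z_m\times\mathbb F_p$ by

$$\sigma(i,v)=(i+1,v),\qquad \tau_u(i,v)=(i,\,v+\lambda(T^iu))\quad(u\in W).$$

We have $\sigma^m=1$, $\tau_u\tau_{u'}=\tau_{u+u'}$ and $\sigma^{-1}\tau_u\sigma=\tau_{Tu}$. So these permutations generate a quotient of $W\rtimes\langle T\rangle$.

Let $\mathsf a$ act as $\sigma$ and $\mathsf b$ as $\tau_w$. Start at $(0,0)$ and accept when $v\in\Theta$. This automaton has $pm$ states and accepts an $\mathbf H$-language. For $z\in\{0,\dots,p-1\}^\rho$, put

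$$s_z=\mathsf b^{z_0}\mathsf a\,\mathsf b^{z_1}\mathsf a\cdots\mathsf b^{z_{\rho-1}}\mathsf a .$$

Then $|s_z|\le p\rho\le pm$, and the run on $s_z$ ends with $v=\sum_iz_i\lambda(T^iw)$. The coefficients $\lambda(T^iw)$, for $0\le i<\rho$, can be chosen freely. □

Assume (i) for the rest of this subsection. Lemmas 3.1 and 4.1 give a constant $C$ such that every admissible pair satisfies

$$p^{\rho-1}\le(pm)^C. \tag{1}$$

For a single map this says little, since $m$ may be exponential in $\rho$. The closure properties let us pass to maps for which $m$ is small.

**Lemma 4.2.** *There are $e_0,r\ge1$, independent of $p$, such that every admissible pair satisfies*

$$(T^{e_0}-1)^r=0. \tag{2}$$

*Proof.* Let $\xi$ be an eigenvalue of $T$ in the algebraic closure, of multiplicative order $m$. Then $W$ has an invariant subspace $W'\cong\mathbb F_p(\xi)$ on which $T$ is multiplication by $\xi$.

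The pair $\bigoplus_{j=1}^m(W',T^j)$ is admissible. Its map has order $m$ and $m$ distinct eigenvalues, so its minimal polynomial has degree $m$. By (1),

$$m-1-C\le C\log_2m .$$

Thus $m$ is bounded in terms of $C$. Let $e_0$ be a common multiple of the possible orders.

Now $T^{e_0}$ has minimal polynomial $(t-1)^\rho$ for some $\rho$. Its order is the least power of $p$ that is at least $\rho$, and so is at most $p\rho$. Applying (1) to $T^{e_0}$ gives $\rho-1-2C\le C\log_2\rho$, which bounds $\rho$. □

We will use two consequences of (2). The minimal polynomial of an admissible $T$ has degree at most $e_0r$. If the order of $T$ is prime to $p$, then $T^{e_0}=1$.

**Lemma 4.3.** *There is $e_1\ge1$ such that $g^{e_1}$ lies in the Fitting subgroup of $G$ whenever $g\in G\in\mathbf H$.*

*Proof.* In $\mathrm{PSL}_2(q)$ and in $\mathrm{Sz}(q)$, some element acts on an elementary abelian subgroup of order $q$ by a map whose order is prime to $q$ and at least $(q-1)/2$. So (2) and (G1) bound the orders of the nonabelian simple groups in $\mathbf H$, say by $b$.

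The Fitting subgroup is the intersection of the centralizers of the chief factors. It therefore suffices to bound the order of the automorphism that $g$ induces on a chief factor.

*Nonabelian factors.* Pass to a quotient in which the factor is a normal subgroup. It is a direct product of simple groups, which $g$ permutes. Let $X=S_1\times\dots\times S_m$ be the product along one cycle, and let $P$ be a nontrivial Sylow subgroup of $X$.

By conjugacy of Sylow subgroups, some $g'\in gX$ normalizes $P$. It permutes the groups $P\cap S_i$ cyclically. Its minimal polynomial on $P/\Phi(P)$ thus has degree at least $m$, and so $m\le e_0r$. Consequently $g^{(e_0r)!}$ normalizes every simple factor, and the $b!$-th power of this element centralizes them all.

*Abelian factors.* Let the factor $W$ have characteristic $p$. By (2), the induced map has order at most $e_0pr$. This suffices when $p\le\max(b,e_0)$.

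For larger $p$ we claim that $\bar G=G/C_G(W)$ has order prime to $p$, so that $g^{e_0}$ acts trivially. Since $\bar G$ acts faithfully and irreducibly on $W$, it has no nontrivial normal $p$-subgroup. As $p>b$, its generalized Fitting subgroup $F^*$ has order prime to $p$.

Suppose $h\in\bar G$ has order $p$. For each prime $\ell$ dividing $|F^*|$, the number of Sylow $\ell$-subgroups of $F^*$ is prime to $p$, so $h$ normalizes one of them, say $Q$. The order of $h$ on $Q/\Phi(Q)$ divides both $p$ and $e_0$, and hence is $1$. By coprime action, $h$ centralizes $Q$. Therefore $h$ centralizes $F^*$. But $F^*$ contains its own centralizer, a contradiction. □

It remains to treat $p$-groups, with bounds that do not depend on $p$.

**Lemma 4.4.** *There are $c,e_2\ge1$ such that, for every prime $p$ and all elements $g,h$ of a $p$-group in $\mathbf H$, the group $\langle g^{e_2},h^{e_2}\rangle$ has class at most $c$.*

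*Proof.* By (G2), the free two-generator Lie ring subject to $(\operatorname{ad}u)^r=0$ has some finite class $c_0$.

*Large primes.* Let $p>\max(e_0,c_0+2)$. We show that two-generator $p$-groups in $\mathbf H$ have class at most $c_0$. Otherwise, passing to a quotient gives one, $G$, of class exactly $c_0+1$. Let $Q$ be the group on generators $x,y$ that is free subject to the laws of $G$. It embeds in a finite power of $G$ and maps onto $G$. So it lies in $\mathbf H$ and has class $c_0+1$.

Let $\mathfrak l$ be its Lie ring from (G4). Every assignment of $x,y$ to elements of $\mathfrak l$ extends to an endomorphism. Let $\mathfrak l_{ij}$ be spanned by the brackets with $i$ occurrences of $x$ and $j$ of $y$. Multiplying $x$, or $y$, by a primitive root $\alpha$ modulo $p$ acts on $\mathfrak l_{ij}$ as $\alpha^i$, or $\alpha^j$. The numbers $\alpha^0,\dots,\alpha^{c_0+1}$ are distinct modulo $p$. Hence $\mathfrak l=\bigoplus\mathfrak l_{ij}$.

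Consider the ideals

$$I_1=\bigoplus_{j\ge1}\mathfrak l_{ij},\qquad I_2=pI_1+\bigoplus_{j\ge2}\mathfrak l_{ij}.$$

The quotient $I_1/I_2$ is an elementary abelian section of $Q$ on which $x$ acts as $\exp(\operatorname{ad}x)$. Since $p\nmid e_0$, equation (2) gives $(\operatorname{ad}x)^r=0$ on this section. By directness, $(\operatorname{ad}x)^ry\in p\mathfrak l$.

Applying endomorphisms, we get $(\operatorname{ad}u)^rv\in p\mathfrak l$ for all $u,v$. Thus $\mathfrak l/p\mathfrak l$ has class at most $c_0$, and the part $\mathfrak l'$ of total degree $c_0+1$ lies in $p\mathfrak l$. Directness gives $\mathfrak l'=p\mathfrak l'$, so $\mathfrak l'=0$. This contradicts the class of $Q$.

*The remaining primes.* Fix one of these finitely many primes. Let $P$ be the completion of the free group on $x,y$ with respect to its quotients that are $p$-groups in $\mathbf H$. Its finite continuous sections lie in $\mathbf H$. By (2), $C_p\wr C_{p^j}\notin\mathbf H$ when $p^j>e_0r$. So $P$ is analytic by (G3).

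Let $\mathfrak g$ be its Lie algebra over $\mathbb Q_p$; see [10] for the Lie theory used here. Extend the logarithm to all of $P$ by $\log g=p^{-j}\log g^{p^j}$ for large $j$. Let $\chi$ be the characteristic polynomial of $\operatorname{Ad}x$.

For any $g,h\in P$ there is a continuous endomorphism with $x\mapsto g$ and $y\mapsto h$. Its differential takes the equation $\chi(\operatorname{Ad}x)\log y=0$ to $\chi(\operatorname{Ad}g)\log h=0$. The logarithms span $\mathfrak g$, so $\chi(\operatorname{Ad}g)=0$ for every $g$.

In particular, all powers of an eigenvalue of $\operatorname{Ad}g$ are roots of $\chi$. That eigenvalue is therefore a root of unity, and some power of $\operatorname{Ad}g$ is unipotent. Taking logarithms shows that $\operatorname{ad}u$ is nilpotent for all $u$ near $0$, and by scaling for all $u\in\mathfrak g$. By Engel's theorem, $\mathfrak g$ is nilpotent. Hence $P$ has an open normal nilpotent subgroup.

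Let $e_2$ be a common multiple of the indices of these finitely many subgroups. Let $c$ bound their classes and $c_0$. □

*Proof of (i)⇒(iii).* Put $e=e_1e_2$. The Fitting subgroup is a direct product of $p$-groups. So Lemmas 4.3 and 4.4 show that $\langle g^e,h^e\rangle$ has class at most $c$ for all $g,h\in G\in\mathbf H$.

We now use the classical identities for nilpotent groups [25]. Define

$$u_0=\mathsf a^e,\quad v_0=\mathsf b^e,\qquad u_{i+1}=u_iv_i,\quad v_{i+1}=v_iu_i .$$

Evaluate these strings at $g,h$. By induction, $u_i$ and $v_i$ agree modulo $\gamma_{i+1}(\langle g^e,h^e\rangle)$, since $\gamma_{i+1}$ is central modulo $\gamma_{i+2}$. Thus $\mathbf H$ satisfies $u_c=v_c$. These strings are distinct, as they begin with different letters. □

### 4.3 An Efficient Kernel

Assume (iv), with $c\ge1$, and fix $\mathcal A$. Let $F$ be the free group on $\mathcal A$. By (G2), it has a largest finite quotient $B=F/R$ of exponent dividing $e$.

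A string $s$ traces a path $\hat s$ from the identity in the Cayley graph of $B$. We regard $\hat s$ as a string of edges. Write $s\equiv_mt$ if

- $\hat s$ and $\hat t$ end at the same vertex, and
- each string of at most $c$ edges occurs equally often, modulo $m$, as a subsequence of $\hat s$ and of $\hat t$.

For $m=0$ the counts must be equal. All equivalence classes are regular, and each class of $\equiv_0$ consists of strings of one length. The link between subsequence counts and nilpotent groups is classical [11, 30]. We need it with a modulus linear in the number of states.

**Lemma 4.5.** *Every $L\in\mathbf H_n(\mathcal A)$ is a union of $\equiv_m$-classes for some $m$ with $1\le m\le(c!)^cn$.*

*Proof.* The minimal automaton of $L$ gives a surjection $\pi:F\to G\in\mathbf H$, where $G$ acts faithfully and transitively on at most $n$ states. By (iv) and the choice of $R$, the normal subgroup $\pi(R)$ has class at most $c$. Its orbits have a common size $\nu\le n$.

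A subgroup of index $\nu$ in a finite nilpotent group is subnormal, and so contains all $\nu$-th powers. Applying this to the stabilizers shows that $\pi(R)$ has exponent dividing $\nu$. Put $m_j=(c!)^{c-j}\nu$ and $m=m_0$.

Suppose $s\equiv_mt$. Fix a spanning tree of the Cayley graph. The edges outside it correspond to free generators of $R$. Deleting the tree edges from $\hat s,\hat t$ gives positive words $s',t'$ in these generators. In $F$ we have $s=s'\tau$ and $t=t'\tau$, where $\tau$ labels the tree path to the common endpoint. It suffices to show that $g_0=s'(t')^{-1}$ satisfies $\pi(g_0)=1$.

Let $\mu$ be the expansion in (G6), truncated above degree $c$. On a positive word its coefficients are the subsequence counts. Hence $\mu(g_0)\equiv1\pmod{m_0}$. We construct $g_j\in\gamma_{j+1}(R)$, for $1\le j\le c$, such that

$$\pi(g_j)=\pi(g_0),\qquad \mu(g_j)\equiv1\pmod{m_j}.$$

Suppose $g_{j-1}$ is given. Its term of degree $j$ is divisible by $m_{j-1}$. By (G6) there is $h\in\gamma_j(R)$ such that $g_j=g_{j-1}h^{-m_{j-1}}$ lies in $\gamma_{j+1}(R)$. Since $\nu\mid m_{j-1}$, the image under $\pi$ is unchanged. For $1\le i\le c$, the coefficient

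$$\binom{m_{j-1}}{i}=\frac{m_{j-1}}{i}\binom{m_{j-1}-1}{i-1}$$

is divisible by $m_j$. So $\mu(h)^{m_{j-1}}\equiv1\pmod{m_j}$, and $g_j$ has the required properties.

Finally $g_c\in\gamma_{c+1}(R)$, so $\pi(g_0)=\pi(g_c)=1$. □

*Proof of (iv)⇒(ii) and of the kernel statement.* Form a cover from $\emptyset$, the classes of $\equiv_0$, and the sets

$$U_{m,X}=\{s\in X:|s|\ge m\}\qquad(m\ge1,\ X\text{ a class of}\equiv_m).$$

Each string $s$ belongs to exactly $|s|+1$ indexed members, so this is an RLFC. Its kernel is

$$K(s,t)=\#\{m:0\le m\le\min(|s|,|t|),\ s\equiv_mt\}.$$

To evaluate it, compare the endpoints, compute the subsequence counts by dynamic programming, and test which $m$ divide all their differences. For fixed $\mathbf H$ and $\mathcal A$, this takes $O(1+|s|+|t|)$ arithmetic operations on numbers of logarithmic length.

Given $L\in\mathbf H_n(\mathcal A)$, take $m$ from Lemma 4.5. The sets $U_{m,X}$, together with the $\equiv_0$-classes of strings shorter than $m$, partition $\mathcal A^*$. There are $m^{O(1)}$ parts, since a part is specified by an element of $B$ and a fixed number of integers at most $m^c$. Give weight $+1$ to the parts inside $L$, weight $-1$ to the other parts, and weight $0$ to all remaining cover elements. This is the required separator.

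For a given $n$, only $d=n^{O(1)}$ coordinates are used by any of these separators. Keeping just those coordinates gives dimension $d$ and, after normalization, margin at least $1/d$.

For the query cost, estimate the probability of every pair consisting of an $\equiv_m$-class and a label, for $1\le m\le(c!)^cn$. Inverse-polynomial tolerance determines the error of every union of $\equiv_m$-classes to within $1/20$. The target is such a union, so one with least estimated error has true error at most $1/10$. □

This completes the proof of Thm. 2.1. In particular, the perceptron with kernel $K$ makes at most $(\ell+1)n^{O(1)}$ mistakes on strings of length at most $\ell$, without knowing $n$.

*Remark 4.6.* No fixed superpolynomial rate can be substituted in the lower bound. Let $c(p)$ be nondecreasing and unbounded. Take the nilpotent groups whose Sylow $p$-subgroups have class at most $c(p)$. This variety violates (iv). Its $n$-state automata involve only primes up to $n$, so their groups have class at most $c(n)$. By choosing $c$ to grow slowly, we make the costs over a given alphabet at most $n^{g(n)}$ for large $n$, for any prescribed $g\to\infty$.

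## 5 Arbitrary Varieties

### 5.1 Preliminaries

Throughout this section $\mathbf V$ distinguishes all strings. Closure under boolean operations then gives:

**(O)** Every subset of a finite $\mathbf V$-language is a $\mathbf V$-language.

For $w\in\mathcal A^\ell$, let $\Lambda(w)$ be the set of the $2^\ell$ strings over $\mathcal A\times\{0,1\}$ that project to $w$.

**Lemma 5.1.** *Suppose $\ell\ge1$ and every subset of $\Lambda(w)$ is a $\mathbf V$-language. Then $\mathbf V_{2\ell+3}(\mathcal A\times\{0,1\})$ computes inner products on $\mathbb F_2^\ell$, using strings of length $\ell$. The hypothesis holds whenever $\{w\}$ is a $\mathbf V$-language.*

*Proof.* An automaton can record its position in $w$ and the parity of any chosen subset of the bits. It uses one further state to reject after a mismatch. For the last assertion, $\Lambda(w)$ is the inverse image of $\{w\}$ under the projection, and (O) applies. □

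The *Zimin words* are $Z_1=x_1$ and $Z_j=Z_{j-1}x_jZ_{j-1}$, so that $|Z_j|=2^j-1$. A word $u$ *occurs as a pattern* in $w$ if its image under some nonerasing morphism is a factor of $w$.

We use the theorem of Zimin and of Bean, Ehrenfeucht and McNulty [5, 33]: if a word on at most $r$ letters does not occur as a pattern in $Z_r$, then some infinite word over a finite alphabet avoids it. Its application below is modeled on Sapir's work on Burnside problems [26].

### 5.2 Proof of Theorem 2.2

We distinguish three cases.

**Case 1: $\{\mathsf a^\ell\}$ is a $\mathbf V$-language for every $\ell\ge1$.** Lemmas 5.1 and 3.1 give exponential costs over two letters. Both assertions follow.

**Case 2: some $\{\mathsf a^t\}$, $t\ge1$, is not a $\mathbf V$-language, and $\mathbf V\subseteq\mathbf{DS}$.** For $x\in M\in\mathbf V$, the $\mathbf V$-language $\{\mathsf a^j:x^j=x^t\}$ cannot be a singleton. So $x^t$ lies in a subgroup.

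Put $z=(\mathsf{ab})^t$. Consider any morphism from $\{\mathsf a,\mathsf b\}^*$ onto some $M\in\mathbf V$, and denote images by the same symbols. The $\mathcal J$-class $J$ of $z$ is regular, and hence is a subsemigroup. We claim that it is the minimal ideal of $M$.

Since $z^2\in J$, both $z\mathsf a$ and $z\mathsf{ab}$ lie in $J$. So for each letter $x$ there is $j\in J$ with $jx\in J$. Choose $f\in J$ with $jxf=jx$; then $xf\in J$. For every $j'\in J$ we get $j'xf\in J$, and therefore $j'x\in J$. Thus $J$ is a right ideal. It meets the minimal ideal, and so equals it.

It follows that $z\mathsf az$ and $z\mathsf bz$ lie in the same subgroup, the $\mathcal H$-class of $z$.

Let $\mathbf H$ be the variety of groups in $\mathbf V$. If $\mathbf H$ confused nonempty strings $u(\mathsf a,\mathsf b)$ and $v(\mathsf a,\mathsf b)$, then $\mathbf V$ would satisfy

$$u(z\mathsf az,z\mathsf bz)=v(z\mathsf az,z\mathsf bz).$$

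These strings are distinct, because $z\mathsf az$ and $z\mathsf bz$ are distinct and have equal length. Hence $\mathbf H$ distinguishes all strings. Both assertions now follow from Thm. 2.1, over two letters.

**Case 3: $\mathbf V\not\subseteq\mathbf{DS}$.** Choose $u,v\in M\in\mathbf V$ with $uvu=u$ and with $u$ in no subgroup. Since $M$ is finite, $u\notin Mu^2M$.

We show by induction that every $\{Z_j\}$ is a $\mathbf V$-language. Erasing $x_1$ from $Z_j$ gives a copy of $Z_{j-1}$. Let $Y$ be the inverse image of this copy under the erasure, with $Y=x_1^*$ when $j=1$. Then $Y$ is a $\mathbf V$-language.

Let $\eta$ send $x_1$ to $u$ and all other letters to $v$. In $Z_j$ the letter $x_1$ occupies exactly the odd positions, so $\eta(Z_j)=u$. No word in $\eta^{-1}(u)$ has the factor $x_1x_1$. Hence $Y\cap\eta^{-1}(u)$ is finite. It contains $Z_j$, and (O) completes the induction.

By Lemmas 5.1 and 3.1, the costs over $2j$ letters with $n=2^{j+1}+1$ states are $2^{\Omega(2^j)}$. For large $j$ this exceeds $n^{P(2j)}$, which proves (a).

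For (b), suppose that membership in $\mathbf V$ is determined by $r$-generated submonoids. Consider the finitely many words on $r$ letters, of length at most $2^r$, that do not occur as patterns in $Z_r$. Choose an infinite word avoiding each. Superpose these words letter by letter to obtain an infinite word $\omega$ over a finite product alphabet $\mathcal A$. Then $\omega$ avoids them all.

Every word of length $2^r$ on $r$ letters is among those avoided. So any word $y$ on at most $r$ letters that occurs as a pattern in $\omega$ is shorter than $2^r$ and occurs as a pattern in $Z_r$.

For such a word, $\{y\}$ is a $\mathbf V$-language. Indeed, each factor of $Z_r$ forms a singleton $\mathbf V$-language, by closure under quotients. Its inverse image under a nonerasing morphism is finite, and (O) applies.

Let $w$ be any nonempty prefix of $\omega$. Let $M_w$ be the finite quotient of $(\mathcal A\times\{0,1\})^*$ that identifies with zero all strings that are not factors of members of $\Lambda(w)$. We claim that $M_w\in\mathbf V$.

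Let $N$ be an $r$-generated submonoid of $M_w$. Lift its generators to a morphism

$$\sigma:\{x_1,\dots,x_r\}^*\to(\mathcal A\times\{0,1\})^* .$$

A nonzero $f\in N$ is a string, and its fiber is $\sigma^{-1}(f)$. Erasing the letters that $\sigma$ sends to the empty string exhibits this fiber as the inverse image of a finite set of words. Each of those words occurs as a pattern in $\omega$. So the fiber is a $\mathbf V$-language.

The fiber of zero, if present, is the complement of the union of the others. The monoid $N$ embeds in the product of the syntactic monoids of its fibers, so $N\in\mathbf V$. By the choice of $r$, we conclude that $M_w\in\mathbf V$.

The monoid $M_w$ recognizes every subset of $\Lambda(w)$. Lemmas 5.1 and 3.1 now give exponential costs over the fixed alphabet $\mathcal A\times\{0,1\}$. □

*Remark 5.2.* Outside groups, confusing two strings does not guarantee efficiency. The variety defined by $x^2=x^3$ contains $M_w$ for every square-free word $w$. There are arbitrarily long square-free words on three letters, so the automata of Lemma 5.1 give this variety exponential costs over six letters.

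## 6 Conclusion

For varieties of group languages, we have determined when learning by linear separation is efficient. It is efficient exactly when some two strings cannot be told apart. In that case a regular locally finite cover built from subsequence counts suffices, so the framework of [20] succeeds whenever any embedding or any statistical-query learner does. For all finitely based varieties, confusing two strings remains necessary for polynomial bounds over every fixed alphabet.

## 7 Future Work

We do not know whether Thm. 2.2(b) holds for all varieties. A counterexample would have infinite rank, lie outside $\mathbf{DS}$, and omit some language $\{\mathsf a^t\}$.

An exact criterion beyond groups is also open. Shneerson's study of polynomial growth in semigroup varieties [29] may be relevant to it. Finally, our lower bounds concern embeddings and statistical queries. Algorithms such as Gaussian elimination escape both, and we leave open which varieties are PAC-learnable in polynomial time.
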